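# Fixed-Point Projection Across Image Sizes: A Gap Theorem for Convolutional Denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** RED-PRO regularizes inverse problems with the fixed-point set of a demicontractive denoiser, and its relaxed form projects onto this set by a short loop of denoiser calls. The accuracy of this loop is governed by the best constant $\kappa$ in the bound $\operatorname{dist}(x,\operatorname{Fix}(f))\le\kappa\|x-f(x)\|$. A convolutional denoiser acts on images of every size, and we ask how $\kappa$ depends on the side length $L$. We show that slow growth is impossible whenever crops of fixed points are fixed points. Either $\kappa$ is bounded, or it grows at least like $L^{1/2}$, $L$ and $L^2$ for demicontractive, nonexpansive and proximal denoisers, respectively. All three exponents are optimal, and a sufficiently good bound at one crop size extends to all sizes. Consequently, the projection takes either a bounded number of denoiser calls or a number at least linear in $L$. We then prove that commuting with brightness shifts forces at least quadratic growth. Finally, we show that no algorithm can decide which alternative holds for a given demicontractive ReLU network.

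## 1. Introduction

Denoisers have become standard building blocks for solving inverse problems, through Plug-and-Play priors [1] and Regularization by Denoising (RED) [2]. Cohen, Elad and Milanfar [3] proposed to use the fixed-point set of the denoiser as the prior, noting that this set is convex for demicontractive denoisers. Their framework is called RED-PRO, and fixed-point priors remain in active use [4].

The relaxed version of RED-PRO needs the projection onto the fixed-point set. This is approximated by $J$ inner iterations, with $J=3$ in the experiments of [3]. That paper also shows that images close to the fixed-point set have small denoising residuals. What makes a short inner loop accurate is the reverse implication, namely an error bound

$$\operatorname{dist}(x,\operatorname{Fix}(f))\le\kappa\,\|x-f(x)\|. \tag{1.1}$$

However, a convolutional denoiser is a single local rule applied to images of all sizes, and it is usually trained on small crops. This raises a question that, to our knowledge, has not been asked. *How do $\kappa$ and $J$ depend on the image size, and can this be determined from crops?* One might expect arbitrary behavior, such as logarithmic growth.

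Error bounds go back to Hoffman [5] and are a standard route to convergence rates for projection methods [6]. Their dependence on dimension has recently been examined for particular polyhedral regularizers [7]. For graph-structured programs, uniform regularity is known to imply locality of solutions [8].

The closest results to ours come from other fields. Knabe [9] showed that a frustration-free quantum spin chain has a uniform spectral gap once a finite segment has a large enough gap. Gosset and Mozgunov [10] lowered the threshold to the inverse square of the length, and Anshu [11] obtained this order on lattices of any dimension. Sun [12] gave a finite-block stability test for convolution-dominated matrices. These theorems concern linear operators. We borrow from [11] the idea of combining a finite propagation speed with an accelerated iteration, but the spectral arguments there are unavailable for nonlinear maps. Complexity gaps and undecidable classifications also occur for discrete labeling problems on grids [13], and the spectral gap problem is itself undecidable [14].

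The contributions of this paper are three-fold:

- We prove a finite-size criterion for the nonlinear bound (1.1). It yields a gap between bounded and polynomial growth, with optimal exponents $1/2$, $1$ and $2$ for three nested classes of denoisers considered in [3].
- We deduce that the RED-PRO projection needs either a bounded number of denoiser calls, or enough calls for information to cross a fixed fraction of the image.
- We study which alternative occurs. Brightness equivariance forces the unfavorable one, a boundedness and interior condition gives the favorable one, and the general question is undecidable.

Section 2 sets up the problem, and Section 3 proves a local-to-global principle. Section 4 contains the main results. Section 5 gives the examples that establish optimality and undecidability, and Section 6 concludes. Longer proofs are deferred to Appendix A.

## 2. Preliminaries

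### 2.1. RED-PRO

Let $r=Id-f$ denote the residual of a denoiser $f$. For $d\in[0,1)$, the denoiser is *$d$-demicontractive* if

$$\tfrac{1-d}{2}\|r(x)\|^2\le\langle r(x),x-z\rangle\qquad\text{for all }x\text{ and all }z\in\operatorname{Fix}(f). \tag{2.1}$$

The set $\operatorname{Fix}(f)$ is then closed and convex, and we write $P$ for the projection onto it. RED-PRO minimizes a convex fidelity term over this set, and its relaxation penalizes $\|x-P(x)\|^2$. The projection is computed by the Halpern iteration [3, Section 4.2], which we use in the form

$$x_0=x,\qquad x_{j+1}=\frac{1}{j+2}\,x+\frac{j+1}{j+2}\Big(x_j-\frac{1-d}{2}\,r(x_j)\Big). \tag{2.2}$$

The following routine estimate explains the role of (1.1).

**Proposition 2.1.** *If $f$ is $d$-demicontractive and satisfies (1.1) with constant $K\ge1$, then*
$$\|x_J-P(x)\|\le\frac{4K}{(1-d)\sqrt{J+1}}\operatorname{dist}(x,\operatorname{Fix}(f)).$$

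*Proof.* See Appendix A.1. ∎

### 2.2. Convolutional Denoisers

An image on a finite rectangle $\Lambda\subset\mathbb Z^2$ is an element of $(\mathbb R^m)^\Lambda$, equipped with the Euclidean norm. For a subrectangle $A$, we write $x|_A$ for the crop and $\|x\|_A$ for its norm. Let $W_R(i)=i+[-R,R]^2$. A family of maps $G=(G_\Lambda)$, one for each rectangle, has *range $R$* if

$$G_\Lambda(x)_i=G_A(x|_A)_i\qquad\text{whenever } i\in\Lambda\text{ and }\Lambda\cap W_R(i)\subseteq A\subseteq\Lambda.$$

Ranges add under composition and do not increase under linear combinations. We omit the crop from the argument of $G_A$ when it is clear.

Throughout the paper, $f=(f_\Lambda)$ is a family of denoisers with residuals $r_\Lambda$ and nonempty fixed-point sets $C_\Lambda$. We assume the following.

- **(A1) Locality:** $f$ has range $\rho\ge1$.
- **(A2) Crop consistency:** If $z\in C_\Lambda$ and $A\subseteq\Lambda$, then $z|_A\in C_A$.
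- **(A3) Regularity:** Each $f_\Lambda$ is $d$-demicontractive and each $r_\Lambda$ is $M$-Lipschitz, with $d$ and $M$ independent of $\Lambda$.

Condition (A2) says that a crop of a clean image is clean. Writing $\operatorname{dist}_A(x)=\operatorname{dist}(x|_A,C_A)$, it implies

$$\operatorname{dist}_A(x)\le\operatorname{dist}_B(x)\qquad\text{for }A\subseteq B. \tag{2.3}$$

Patch averaging provides many examples. Let $r_0$ be the $M$-Lipschitz residual of a $d$-demicontractive denoiser for square patches with $w=(\rho+1)^2$ pixels, and suppose that it fixes some constant patch. With $E_U$ extracting the patch $U$, set

$$r_\Lambda(x)=\frac1w\sum_{U\subseteq\Lambda}E_U^{T}\,r_0(E_Ux).$$

If all patches of $z$ are fixed, then (2.1) and the Cauchy–Schwarz inequality give

$$\langle r_\Lambda(x),x-z\rangle\ge\frac{1-d}{2w}\sum_U\|r_0(E_Ux)\|^2\ge\frac{1-d}{2}\|r_\Lambda(x)\|^2. \tag{2.4}$$

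Hence $C_\Lambda$ consists exactly of the images whose patches are all fixed, and (A1)–(A3) hold.

**Definition 2.2.** The *error constant* $\kappa(L)\in[0,\infty]$ is the least $\kappa$ such that $\operatorname{dist}_\Lambda(x)\le\kappa\|r_\Lambda(x)\|$ for all images on all rectangles with sides at most $L$. We put $\kappa(\infty)=\sup_L\kappa(L)$.

In the notation of [3], $\kappa$ is the least number for which the approximate fixed-point set $\operatorname{Fix}_\epsilon(f)$ lies in the dilated set $B_{\kappa\epsilon}(f)$ for every $\epsilon>0$.

## 3. From Crops to Images

We first describe the algorithms that we consider.

**Definition 3.1.** A *scheme with $J\ge1$ calls* is given by real coefficients $c_{kj}$ that do not depend on the image or the rectangle. It computes
$$x_0=x,\qquad x_k=x+\sum_{j<k}c_{kj}\,r_\Lambda(x_j)\quad(1\le k\le J),$$
and returns $G_\Lambda(x)=x_J$. It is *accurate on $A$* if, for all images $x$ on $A$,
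$$\operatorname{dist}_A(G_A(x))\le\tfrac1{21}\operatorname{dist}_A(x)\qquad\text{and}\qquad\|G_A(x)-x\|\le2\operatorname{dist}_A(x).$$

The loop (2.2), relaxed iterations and momentum methods are all schemes. A scheme with $J$ calls has range $J\rho$. It is accurate whenever it approximates the projection to within $\frac1{21}\operatorname{dist}_A(x)$.

Fix an integer $R$ and cut $\Lambda$ into *cells* $Q$ along a square grid of spacing $R$. Let $Q^s$ be the union of the cells that are at most $s$ steps from $Q$ in each coordinate. This is a rectangle with sides at most $(2s+1)R$. Define

$$D(x)^2=\sum_Q\operatorname{dist}_{Q^1}(x)^2.$$

The next lemma shows that a scheme which works at five times its own range works at every size.

**Lemma 3.2 (Local to Global).** *Let $G$ be a scheme with $J$ calls and let $R=J\rho$. Suppose that $G$ is accurate on every rectangle with sides at most $5R$. Then, for every $\Lambda$ and $x$,*
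$$\operatorname{dist}_\Lambda(x)\le4D(x)\qquad\text{and}\qquad\operatorname{dist}_\Lambda(x)\le\tfrac85\,\|G_\Lambda^5(x)-x\|,$$
*where $G_\Lambda^5$ is the five-fold composition.*

*Proof.* Let $B\subseteq\Lambda$ be a rectangle made of cells. On a cell $Q\subseteq B$, the image $G_B(x)$ agrees with $G_{Q^1\cap B}(x)$. Accuracy on $Q^1\cap B$ and (2.3) therefore give

$$\|G_B(x)-x\|_B^2\le4\sum_{Q\subseteq B}\operatorname{dist}_{Q^1}(x)^2. \tag{3.1}$$

Now take $B=Q^2$. Accuracy on $B$ implies $\operatorname{dist}_B(x)\le\frac{21}{20}\|G_B(x)-x\|_B$. Moreover, $G_\Lambda(x)$ and $G_B(x)$ agree on $Q^1$. Hence

$$\operatorname{dist}_{Q^1}(G_\Lambda(x))\le\operatorname{dist}_B(G_B(x))\le\tfrac1{21}\operatorname{dist}_B(x)\le\tfrac1{20}\|G_B(x)-x\|_B.$$

We square, apply (3.1) and sum over $Q$. Each cell lies in at most $25$ of the sets $Q^2$, so

$$D(G_\Lambda(x))\le\tfrac12D(x).$$

By (3.1) with $B=\Lambda$, the iterates satisfy $\|G_\Lambda^{k+1}(x)-G_\Lambda^k(x)\|\le2^{1-k}D(x)$. They converge to an image $z$ with $\|x-z\|\le4D(x)$ and $D(z)=0$. Since $R\ge\rho$, locality gives $r_\Lambda(z)=0$. This proves the first inequality.

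Each pixel lies in at most nine of the sets $Q^1$, so (A2) gives $D(x)\le3\operatorname{dist}_\Lambda(x)$. Consequently,

$$\operatorname{dist}_\Lambda(G_\Lambda^5(x))\le4\cdot2^{-5}D(x)\le\tfrac38\operatorname{dist}_\Lambda(x),$$

and the second inequality follows from the triangle inequality. ∎

## 4. The Gap Theorem

### 4.1. A Finite-Size Criterion

We distinguish three nested classes of denoisers. The smallest contains the proximal operators, that is, the cyclically firmly nonexpansive denoisers of [3]. It also contains those that meet the RED conditions.

**Theorem 4.1 (Finite-Size Criterion).** *Assume (A1)–(A3), and let $\kappa(L)\le K$ for some $L$ and some $K\ge1$. Suppose that one of the following holds:*

- **(H1)** *$L\ge36000\,\rho\,b^2K^2$, where $b=\max\{M,(1-d)^{-1}\}$.*
- **(H2)** *Each $f_\Lambda$ is nonexpansive, and $L\ge1000\,\rho K$.*
- **(H3)** *Each $f_\Lambda$ is nonexpansive, each $r_\Lambda$ is a gradient, and $L\ge4000\,\rho\sqrt K$.*

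*Then $\kappa(\infty)\le400K$.*

*Proof.* See Appendix A.2. ∎

The powers of $K$ are the numbers of calls needed by three classical iterations: $K^2$ for a demicontractive map, $K$ for a nonexpansive one, and $\sqrt K$ when acceleration is available. The numerical constants have not been optimized. The criterion is also necessary, since if $\kappa(\infty)$ is finite, it is met with $K=\max\{1,\kappa(\infty)\}$ and $L$ large.

Taking the contrapositive gives the gap.

**Corollary 4.2 (Gap).** *Assume (A1)–(A3). Either $\kappa(\infty)<\infty$, or for all sufficiently large $L$,*

$$\kappa(L)>\begin{cases}\big(L/(36000\,\rho b^2)\big)^{1/2}&\text{for demicontractive denoisers},\\[2pt] L/(1000\,\rho)&\text{for nonexpansive denoisers},\\[2pt] \big(L/(4000\,\rho)\big)^2&\text{for nonexpansive denoisers with gradient residual.}\end{cases}$$

Section 5 shows that none of the three exponents can be increased.

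### 4.2. The Cost of the Projection

When we count denoiser calls, the gap takes the same form in all three classes.

**Theorem 4.3 (Inner Loop).** *Assume (A1)–(A3). Exactly one of the following holds.*

1. *$\kappa(\infty)<\infty$. In this case the loop (2.2) reaches any prescribed relative accuracy in a number of calls that does not depend on the image size.*
2. *$\kappa(\infty)=\infty$. In this case, for every $L$, any scheme that is accurate on all rectangles with sides at most $L$ makes more than $L/(5\rho)$ calls.*

*Proof.* The first case is Proposition 2.1. For the second, suppose that such a scheme $G$ has $5J\rho\le L$. The residual at each iterate $x_k$ has norm at most $\|r_\Lambda(x)\|+M\|x_k-x\|$. Induction over the $5J$ calls then gives $\|G_\Lambda^5(x)-x\|\le C\|r_\Lambda(x)\|$, where $C$ depends only on $M$ and the coefficients. Lemma 3.2 yields $\kappa(\infty)\le\frac85C$, a contradiction. ∎

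The coefficients in the second case may be tuned to $L$. Thus no scheme computes the projection in, say, $O(\log L)$ calls unless a bounded number already suffices.

### 4.3. Which Alternative Holds

Many denoisers commute with adding a constant to the image, and some networks impose this by design [15]. The next result shows that this symmetry forces the second alternative. The growth is then at least quadratic, even if the denoiser is only demicontractive. The statement is analogous to Goldstone's principle that a continuous symmetry produces slow modes.

**Theorem 4.4 (Brightness Equivariance).** *Assume (A1)–(A3) for grayscale images. Suppose that $f$ commutes with translations of $\mathbb Z^2$, is not the identity, and satisfies*
$$f_\Lambda(0)=0,\qquad f_\Lambda(x+t\mathbf 1)=f_\Lambda(x)+t\mathbf 1\quad(t\in\mathbb R).$$
*Then there is $c>0$ such that $\kappa(L)\ge cL^2$ for all sufficiently large $L$.*

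*Proof.* See Appendix A.3. ∎

The proof rests on the convexity of the fixed-point set, which is the property underlying RED-PRO. It also uses test images whose dynamic range may grow with $L$. Confining the clean images to a bounded range can change the outcome, as the following localized form of Robinson's error bound [16] shows.

**Proposition 4.5.** *Let $f$ be obtained by patch averaging. Suppose that the patch denoiser satisfies (1.1) with a finite constant, and that its fixed-point set is bounded and has a constant patch in its interior. Then $\kappa(\infty)<\infty$.*

*Proof.* See Appendix A.4. ∎

## 5. Examples

All examples in this section have $\rho=1$.

**Proximal denoisers.** Let $r_\Lambda$ be one eighth of the graph Laplacian of the grid $\Lambda$. Its spectrum lies in $[0,1]$, so $f_\Lambda$ is a proximal operator. The fixed points are the constant images. The smallest nonzero eigenvalue gives, for $L\ge2$,

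$$\kappa(L)=\frac{2}{\sin^2(\pi/(2L))}\asymp L^2.$$

Hence the exponent $2$ is optimal in Corollary 4.2 and in Theorem 4.4. For this denoiser, the accelerated scheme of Appendix A.2 is accurate with $O(L)$ calls. The order of the bound in Theorem 4.3 is therefore optimal as well.

**Nonexpansive denoisers.** Let $S$ be the horizontal shift with zero padding, and let $f_\Lambda=\frac12(Id+S)$. This map is firmly nonexpansive and $C_\Lambda=\{0\}$. Since $S^L=0$, we have $\kappa(L)\le2L$. The constant image gives $\kappa(L)\ge2\sqrt L$, so $\kappa$ is unbounded, and Corollary 4.2 gives $\kappa(L)\asymp L$.

**Demicontractive denoisers.** Take a set of $m$ Wang tiles and identify them with the standard basis vectors of $\mathbb R^m$. Let $V$ be the set of triples consisting of a tile, a compatible right neighbor and a compatible upper neighbor. We assume that $V$ is nonempty, since otherwise the tiles trivially fail to tile the plane. Using zero padding, define

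$$g_i(x)=\min_{v\in V}\big\|(x_i,x_{i+(1,0)},x_{i+(0,1)})-v\big\|_\infty,\qquad r_\Lambda(x)_i=\max\{-g_i(x),\min\{g_i(x),x_i\}\}, \tag{5.1}$$

where the clipping acts on each channel. This is a convolutional ReLU network with rational weights.

**Proposition 5.1.** *The denoiser (5.1) satisfies (A1)–(A3) with $d=0$ and $M=\sqrt{3m}$. If the tiles tile the plane, then*
$$\sqrt{L/2}\le\kappa(L)\le9\sqrt{mL}.$$
*Otherwise $\kappa(\infty)<\infty$.*

*Proof.* See Appendix A.5. ∎

A single self-compatible tile gives a grayscale denoiser with $\kappa(L)\asymp\sqrt L$. Thus the exponent $1/2$ is optimal. General tile sets give the following result.

**Theorem 5.2 (Undecidability).** *Consider convolutional ReLU networks with rational weights that are promised to satisfy (A1)–(A3) with given $\rho$, $d$ and $M$. There is a procedure that halts exactly when $\kappa(\infty)<\infty$. No algorithm decides whether $\kappa(\infty)<\infty$, even for $\rho=1$ and $d=0$.*

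*Proof.* For given integers $K$ and $L$, the assertion $\kappa(L)\le K$ is a first-order sentence over the reals, so it is decidable by Tarski's theorem. Test it for $K=1,2,\dots$, with $L$ the least integer allowed by (H1). By Theorem 4.1, some test succeeds exactly when $\kappa(\infty)<\infty$.

By Proposition 5.1, a decision algorithm would determine whether a given set of Wang tiles tiles the plane. Berger [17] proved that this is impossible. ∎

## 6. Conclusion

We have shown that the conditioning of the RED-PRO prior cannot deteriorate slowly with the image size. It is either bounded, which can be certified at a finite crop size, or it grows at least at a polynomial rate determined by the class of the denoiser. In the second case, a fixed number of inner iterations cannot approximate the projection uniformly in the image size. This case includes every nontrivial convolutional denoiser that satisfies our assumptions and commutes with brightness shifts.

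The results are worst-case statements and rely on crop consistency. We do not claim that the denoisers used in the experiments of [3] satisfy our assumptions. Two questions remain open: whether crop consistency can be weakened, and whether the classification becomes decidable for nonexpansive networks.

## Appendix A. Proofs

### A.1. Proof of Proposition 2.1

Let $p=P(x)$. If $x=p$ there is nothing to prove, and otherwise we measure distances in units of $\|x-p\|$. Put $T=Id-\frac{1-d}2r$. By (2.1), for all $y$ and all $z\in\operatorname{Fix}(f)$,

$$\|T(y)-z\|^2\le\|y-z\|^2-\tfrac{(1-d)^2}{4}\|r(y)\|^2.$$

Taking $z=P(y)$ shows that $T$ multiplies the distance to $\operatorname{Fix}(f)$ by at most $\theta=\big(1-\frac{(1-d)^2}{4K^2}\big)^{1/2}$. Note that $1-\theta\ge\frac{(1-d)^2}{8K^2}$.

Let $\delta_j=\operatorname{dist}(x_j,\operatorname{Fix}(f))$ and $a_j=\|x_j-p\|^2$. Convexity of the distance gives $(j+2)\delta_{j+1}\le1+\theta(j+1)\delta_j$. Hence $(j+1)\delta_j\le1/(1-\theta)$ for all $j$.

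Since $p$ is the projection of $x$, we have $\langle x-p,x_{j+1}-p\rangle\le\delta_{j+1}$. Applying $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ to (2.2), we obtain

$$(j+2)^2a_{j+1}\le(j+1)^2a_j+2(j+2)\delta_{j+1}\le(j+1)^2a_j+\frac2{1-\theta}.$$

Summation gives $a_J\le\dfrac{2}{(1-\theta)(J+1)}\le\dfrac{16K^2}{(1-d)^2(J+1)}$. ∎

### A.2. Proof of Theorem 4.1

**Case (H1).** Let $J$ be the least even integer with $J\ge(84bK)^2$. Then $5J\rho\le L$. By Proposition 2.1, the loop (2.2) with $J$ calls is accurate on all rectangles with sides at most $L$. So Lemma 3.2 applies with $R=J\rho$.

Fix $\Lambda$ and $x$, let $p$ be the projection of $x$ onto $C_\Lambda$, and put $h=x-p$. For a cell $Q$ and $0\le s\le J$, let $A_s$ be the rectangle of pixels of $\Lambda$ within sup-distance $s\rho$ of $Q^1$. Then $Q^1\subseteq A_s\subseteq Q^2$. The rings $A_s\setminus A_{s-2}$, for $s=2,4,\dots,J$, are disjoint. We choose one, denoted $\Gamma=A_s\setminus A_{s-2}$, with

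$$\|h\mathbf 1_\Gamma\|^2\le\frac2J\|h\|_{Q^2}^2.$$

On $A_{s-1}$, the residual $r_{A_s}(x)$ equals $r_\Lambda(x)$. On $A_s\setminus A_{s-1}$, it equals $r_{A_s}(p+h\mathbf 1_\Gamma)$ by locality. The latter image has norm at most $M\|h\mathbf 1_\Gamma\|$, because $p|_{A_s}$ is a fixed point. Therefore

$$\operatorname{dist}_{Q^1}(x)^2\le K^2\|r_{A_s}(x)\|^2\le K^2\Big(\|r_\Lambda(x)\|_{Q^2}^2+\frac{2M^2}{J}\|h\|_{Q^2}^2\Big).$$

Summing over the cells and using Lemma 3.2 gives

$$\|h\|^2\le16D(x)^2\le400K^2\|r_\Lambda(x)\|^2+\frac{800K^2M^2}{J}\|h\|^2.$$

The last coefficient is less than $1/2$, so $\|h\|\le29K\|r_\Lambda(x)\|$.

**Cases (H2) and (H3).** Here each $r_A$ is monotone and $2$-Lipschitz. Put $\lambda=42K$ and let $S_A=(Id+\lambda r_A)^{-1}$ be the resolvent. Both $S_A$ and $Id-S_A$ are nonexpansive [18, Chapter 23]. Moreover, $S_A$ fixes $C_A$ and maps $x+\lambda r_A(x)$ to $x$. It follows that

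$$r_A(S_Ax)=\frac{x-S_Ax}{\lambda},\qquad\|x-S_Ax\|\le\min\{\operatorname{dist}_A(x),\ \lambda\|r_A(x)\|\}. \tag{A.1}$$

We construct a scheme $G$ with $5J\rho\le L$ such that, on rectangles of every size,

$$\|G_A(x)-S_Ax\|\le\tfrac1{42}\|x-S_Ax\|. \tag{A.2}$$

Under (H2), start from $u=x$ and iterate $u\mapsto(x+\lambda f_A(u))/(1+\lambda)$. This is a contraction with ratio $\lambda/(1+\lambda)$ and fixed point $S_Ax$. So $J=\lceil(1+\lambda)\ln42\rceil\le162K$ calls suffice.

Under (H3), write $r_A=\nabla\phi_A$, where $\phi_A$ is convex by monotonicity. The point $S_Ax$ minimizes

$$F(u)=\tfrac12\|u-x\|^2+\lambda\phi_A(u).$$

This function is $1$-strongly convex and its gradient is $85K$-Lipschitz. The accelerated gradient method with constant step $1/(85K)$, started at $x$, is a scheme. After $J$ gradient evaluations, its output $u_J$ satisfies [19, Theorem 4.4]

$$\tfrac12\|u_J-S_Ax\|^2\le F(u_J)-\min F\le\frac{170K\,\|x-S_Ax\|^2}{(J+1)^2}.$$

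So $J=\lfloor775\sqrt K\rfloor$ calls suffice.

If the sides of $A$ are at most $L$, then (A.1) and (A.2) give

$$\operatorname{dist}_A(G_A(x))\le\Big(\frac K\lambda+\frac1{42}\Big)\|x-S_Ax\|\le\frac1{21}\operatorname{dist}_A(x),$$

and also $\|G_A(x)-x\|\le\frac{43}{42}\operatorname{dist}_A(x)$. Thus $G$ is accurate on $A$, and Lemma 3.2 applies.

Now let $\Lambda$ be arbitrary and put $N(y)=\|y-S_\Lambda y\|$. This function is $1$-Lipschitz and satisfies $N(S_\Lambda y)\le N(y)$. By (A.2), both $N(G_\Lambda(y))$ and $\|G_\Lambda(y)-y\|$ are at most $\frac{43}{42}N(y)$. Hence

$$\operatorname{dist}_\Lambda(x)\le\frac85\sum_{k=1}^5\Big(\frac{43}{42}\Big)^kN(x)\le9\lambda\|r_\Lambda(x)\|\le400K\|r_\Lambda(x)\|.\qquad∎$$

### A.3. Proof of Theorem 4.4

Constants in this proof may depend on $f$, but not on the large integer $n$. Let $W=W_\rho(0)$ and $B_n=[-n,n]^2\cap\mathbb Z^2$. We identify each patch on $i+W$ with a patch on $W$. By (A1), (A3) and (2.3), every function $x$ on $\mathbb Z^2$ satisfies

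$$|r_\Lambda(x)_i|\le M\operatorname{dist}(x|_{i+W},C_W)\qquad(i\in\Lambda). \tag{A.3}$$

Since $f$ is not the identity, $C_W\ne\mathbb R^W$.

The set $C_W$ is closed, convex and contains $0$. Therefore $\mathcal L=\{v:\mathbb Rv\subseteq C_W\}$ is a subspace and $C_W+\mathcal L=C_W$. It contains the constants. Monomials in the two pixel coordinates span $\mathbb R^W$, so some multiple $\pi$ of a monomial has $\pi|_W\notin C_W$. Choose $\pi$ with the least possible degree $k\ge1$. Then $\mathcal L$ contains all polynomials of degree less than $k$. Every patch of $\pi$ thus equals $\pi|_W$ modulo $\mathcal L$, and lies at the same distance $\eta>0$ from $C_W$.

**Distance estimate.** Let $\nu=\min\{k,2\}$. We claim that

$$\operatorname{dist}_{B_n}(\pi)\ge c\,n^{1+\nu}. \tag{A.4}$$

Take $z\in C_{B_n}$ and put $e=z-\pi$ on $B_n$. Fix a smooth nonzero function $\psi\ge0$ supported in $[-\frac12,\frac12]^2$, and let $Z=\sum_i\psi(i/n)\asymp n^2$. Average the patches $z|_{i+W}$ with the weights $\psi(i/n)/Z$. By (A2) and convexity, the average lies in $C_W$. Modulo $\mathcal L$, it equals $(\pi+\bar e)|_W$, where

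$$\bar e(s)=\frac1Z\sum_{j\in B_n}\psi\Big(\frac{j-s}{n}\Big)e(j).$$

It follows that $\operatorname{dist}(\bar e|_W,\mathcal L)\ge\eta$.

On the other hand, $\bar e$ is a smooth function of $s\in\mathbb R^2$. Its derivatives of order $\nu$ are $O(n^{-\nu-2}\|e\|_1)=O(n^{-\nu-1}\|e\|)$. Its Taylor polynomial of degree $\nu-1$ belongs to $\mathcal L$, so $\operatorname{dist}(\bar e|_W,\mathcal L)=O(n^{-\nu-1}\|e\|)$. This proves (A.4).

**The case $k\ge2$.** By (A.3), $\|r_{B_n}(\pi)\|\le M\eta(2n+1)$. Together with (A.4), this gives $\kappa(2n+1)\ge c'n^2$.

**The case $k=1$.** All constant images are fixed. Applying (2.1) with $z=t\mathbf 1$ and letting $t\to\pm\infty$ shows that $\sum_ir_\Lambda(x)_i=0$ for every $x$.

Let $a$ be an affine image. Its patches differ only by constants, so $r_{B_n}(a)_i$ takes the same value $r_W(a)_0$ at all pixels with $i+W\subseteq B_n$. The remaining $O(n)$ pixels have bounded residuals by (A.3). Since the residuals sum to zero for every $n$, we obtain

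$$r_W(a)_0=0\qquad\text{for every affine }a. \tag{A.5}$$

Fix a smooth function $\chi$ that equals $1$ on $[-1,1]^2$ and is supported in $[-2,2]^2$. Put $u(i)=\chi(i/n)\pi(i)$ and $\Lambda=B_{3n}$. As $\pi$ is linear, the second derivatives of $u$ are $O(1/n)$. Each patch of $u$ is therefore within $O(1/n)$ of an affine patch. By (A.5) and (A3), $r_\Lambda(u)_i=O(1/n)$ whenever $i+W\subseteq\Lambda$. At the other pixels, $u$ vanishes on the whole window and the residual is zero.

Thus $\|r_\Lambda(u)\|=O(1)$, while $\operatorname{dist}_\Lambda(u)\ge\operatorname{dist}_{B_n}(\pi)\ge cn^2$ by (2.3) and (A.4). Hence $\kappa(6n+1)\ge c'n^2$.

In both cases the theorem follows because $\kappa$ is nondecreasing. ∎

### A.4. Proof of Proposition 4.5

If $\Lambda$ contains no patch, then $f_\Lambda$ is the identity and there is nothing to prove. Otherwise, every pixel lies in a patch.

Let $\mathcal C$ be the set of fixed patches. After subtracting a constant image, $\mathcal C$ lies between the balls of radii $s$ and $S$ centered at the origin, where $0<s\le S$. Its gauge $\gamma$ is sublinear and satisfies $\|v\|/S\le\gamma(v)\le\|v\|/s$. Choose $\beta>0$ with $e^{\beta\rho}-1=s/(2S)$. Given $x$, define

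$$\delta_U=\operatorname{dist}(E_Ux,\mathcal C),\qquad\theta_i=\frac2s\max_U e^{-\beta\operatorname{dist}_\infty(i,U)}\delta_U,\qquad z_i=\frac{x_i}{1+\theta_i}.$$

We show that $z\in C_\Lambda$. Fix a patch $U$, and put $\theta=\min_{i\in U}\theta_i$ and $a=\theta/(2+2\theta)$. Then $\gamma(E_Ux)\le1+\delta_U/s\le1+\theta/2$. For $i\in U$ we have $\theta_i\le e^{\beta\rho}\theta$, so

$$0\le\frac1{1+\theta}-\frac1{1+\theta_i}\le\frac sS\cdot\frac a{1+\theta}.$$

Consequently,

$$\gamma(E_Uz)\le\frac{\gamma(E_Ux)}{1+\theta}(1+a)\le(1-a)(1+a)\le1,$$

and every patch of $z$ is fixed.

For $i\in U$, we have $\|x_i\|\le S+\delta_U\le S(1+\theta_i)$, and so $\|x_i-z_i\|\le S\theta_i$. Bounding the square of the maximum in $\theta_i$ by a sum of squares gives

$$\operatorname{dist}_\Lambda(x)^2\le q\sum_U\delta_U^2,$$

with $q$ independent of $\Lambda$. Finally, let $\kappa_0$ be the error constant of the patch denoiser. Applying (2.4) at the projection of $x$ gives

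$$\|r_\Lambda(x)\|\operatorname{dist}_\Lambda(x)\ge\frac{1-d}{2w\kappa_0^2}\sum_U\delta_U^2\ge\frac{1-d}{2w\kappa_0^2q}\operatorname{dist}_\Lambda(x)^2.\qquad∎$$

### A.5. Proof of Proposition 5.1

Locality is clear. Each channel of $r_\Lambda(x)_i$ is $1$-Lipschitz in the triple of pixels in (5.1), so $r_\Lambda$ is $\sqrt{3m}$-Lipschitz. Clipping gives $\langle r_\Lambda(x),x\rangle\ge\|r_\Lambda(x)\|^2$. Hence (A2) and (A3) follow once we show that $C_\Lambda=\{0\}$.

Call a pixel of $\Lambda$ *good* if $g_i(x)<1/4$, and *bad* otherwise. At a good pixel, all three entries of the triple have sup-norm in $(3/4,5/4)$. In particular, both neighbors lie in $\Lambda$. At a bad pixel $j$, we have $g_j(x)\ge\max\{1/4,\|x_j\|_\infty-1\}\ge\|x_j\|_\infty/5$, and therefore $\|r_\Lambda(x)_j\|_\infty\ge\|x_j\|_\infty/5$.

We assign to each pixel $i$ a bad pixel $j(i)$. A bad pixel is assigned to itself. A good pixel is assigned a bad pixel with sup-norm greater than $3/4$, chosen as described below. In both cases $\|x_i\|_\infty\le9\|r_\Lambda(x)_{j(i)}\|_\infty$. If each bad pixel is used at most $t$ times, then

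$$\|x\|\le9\sqrt{mt}\,\|r_\Lambda(x)\|. \tag{A.6}$$

For any tile set, we may take $j(i)$ to be the first bad pixel to the right of a good pixel $i$. It exists because the last column is bad. Then $t\le L$, so (A.6) gives $C_\Lambda=\{0\}$ and $\kappa(L)\le9\sqrt{mL}$.

Suppose that the tiles tile the plane, and let $x$ encode a tiling of an $L\times L$ square. Then $\|x\|=L$. The residual vanishes outside the last column and the top row, so $\|r_\Lambda(x)\|^2\le2L$. This gives $\kappa(L)\ge\sqrt{L/2}$.

Suppose instead that they do not tile the plane. By compactness, some $N\times N$ square cannot be tiled. For a good pixel $i$, the square $i+[0,N-1]^2$ cannot consist entirely of good pixels, since rounding to basis vectors would tile it. Among its points that are not good pixels, let $j(i)$ be one nearest to $i$ in the $\ell_1$ distance. Its left or lower neighbor is good. So $j(i)$ lies in $\Lambda$, is bad, and has sup-norm greater than $3/4$. Now $t\le N^2$, and (A.6) gives $\kappa(\infty)\le9N\sqrt m$. ∎
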